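# Counting Reversals of Mode Collapse in Diffusion Models under Classifier-Free Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the strength $\gamma$ of classifier-free guidance is expected to move the samples of a diffusion model steadily toward one prototypical mode. Pfrommer, Yuan, Permenter and Jadbabaie recently located this mode for Gaussian mixtures whose means share a radius: guidance favors the sample generated from zero noise. We determine how unsteady this collapse can be. Call it a *reversal* when the share of a mode passes from above $1-\varepsilon$ to below $\varepsilon$, or back. A separated mixture of $K$ components has at most $(1+o(1))\,c_\varepsilon\sqrt K\log\Lambda$ reversals while $\gamma$ grows by a factor $\Lambda$, where $c_\varepsilon$ is explicit. Under strong guidance the zero-noise mode itself can attain this bound, including the constant. Over the full range of $\gamma$ it can reverse $2^{K-7}$ times. On any fixed interval of strengths, the largest number of reversals in dimension $n$ is $\Theta(\sqrt n)$, and polynomially many components suffice. All of these results hold with exact scores.

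## 1 Introduction

Diffusion models generate data by transporting Gaussian noise along a learned flow [Ho et al., 2020; Song et al., 2021]. Conditional models are usually sampled with classifier-free guidance [Ho and Salimans, 2022], which extrapolates from the unconditional flow past the conditional one by a factor $\gamma$. Users treat $\gamma$ as a dial that makes samples more typical and less varied.

The available theory fits this picture. When the class is a single Gaussian component, guidance increases classification confidence under suitable assumptions [Wu et al., 2024]. When the class has two components, it draws samples away from the weaker one [Jin et al., 2026]. Pfrommer et al. [2026] allow any number of components, provided that their means are equidistant from the unconditional mean. They prove that the guided density is a magnified mixture times a weight that peaks at the sample generated from zero noise. In image models, they observe that the share of this sample's mode grows with $\gamma$. It is natural to ask whether their theorem can be strengthened to say so, or at least to say that a mode which has disappeared cannot return. Appendix A discusses earlier work in more detail.

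**Contributions.** We show that neither strengthening holds, and we find the optimal statement that does.

1. We prove an upper bound on the number of times that the share of a set of modes can reverse (Theorem 3.3).
2. The formula of Pfrommer et al. implies that every share is a chi-square average of a function of the norm of the initial noise. We prove a converse: under strong guidance, the zero-noise mode can follow essentially any such average (Theorem 3.4). The upper bound is therefore asymptotically exact (Corollary 3.5), and the total number of reversals can be exponential in the number of components (Corollary 3.6).
3. On any fixed interval of strengths, we construct mixtures of polynomial size in $\mathbb R^n$ that follow any prescribed sequence of $c\sqrt n$ choices between two modes (Theorem 3.7). This order is optimal.

## 2 Diffusion Preliminaries

We use the interpolant $X_t=\alpha(t)X_0+\sqrt{1-\alpha(t)^2}\,X_1$ of Albergo et al. [2025], with $X_1\sim\mathcal N(0,\Sigma)$ and $\alpha$ decreasing from $\alpha(0)=1$ to $\alpha(1)=0$. The guided velocity is $\gamma$ times the conditional velocity plus $1-\gamma$ times the unconditional one.

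**Notation:** We write $\phi$ and $\Phi$ for the standard normal density and CDF, $Z$ for a standard normal vector, and $\chi^2_d$ for a chi-square variable with $d$ degrees of freedom. A threshold $\varepsilon\in(0,1/2)$ is fixed throughout.

**Definition 2.1 (Common-radius Model, Pfrommer et al., 2026).** The unconditional distribution on $\mathbb R^n$ is $\mathcal N(\bar\mu,\Sigma)$. The conditional distribution is $\sum_{k=1}^K\pi_k\mathcal N(\mu_k,\Sigma)$, and all $\mu_k$ have the same Mahalanobis distance from $\bar\mu$.

After centering and whitening, we may take $\bar\mu=0$ and $\Sigma=I$. Put $D=\min(n,K)$. In the spirit of Dasgupta [1999], we call the mixture *separated* if $|\mu_j-\mu_k|\ge4\sqrt D$ for $j\ne k$. The guided sampler integrates

$$
\dot x_t=\gamma\,\dot\alpha(t)\,\frac{\sum_k\pi_ke^{\alpha(t)\mu_k\cdot x_t}\mu_k}{\sum_k\pi_ke^{\alpha(t)\mu_k\cdot x_t}},\qquad x_1=Z, \tag{2.1}
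$$

from $t=1$ to $t=0$ [Pfrommer et al., 2026, Theorem 3.4].

**Definition 2.2 (Shares and Reversals).** The *mode* of a sample $x_0$ is the index of the nearest mean. The *share* $S_I(\gamma)$ of a set $I$ of modes is the probability that the mode of $x_0$ lies in $I$. The share has *$N$ reversals* on an interval if there are $N+1$ increasing strengths in that interval at which it is alternately at least $1-\varepsilon$ and at most $\varepsilon$, starting with either.

If the sample obtained from $x_1=0$ has the same mode for all $\gamma\ge1$, we call this the *zero-noise mode*. Every mixture that we construct has one.

## 3 Sharp Bounds on Reversals for Common-radius Mixtures

This section states our results. The proofs are in Appendix C. We begin by rewriting the scaling property found by Pfrommer et al. In the variables $s=\sqrt\gamma\,\alpha(t)$ and $u=x/\sqrt\gamma$, and because all $|\mu_k|$ are equal, (2.1) becomes

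$$
\frac{du}{ds}=v(s,u):=\frac{\sum_k\pi_ke^{s\mu_k\cdot u-s^2|\mu_k|^2/2}\mu_k}{\sum_k\pi_ke^{s\mu_k\cdot u-s^2|\mu_k|^2/2}}. \tag{3.1}
$$

The strength now enters only through the *seed* $u_0=Z/\sqrt\gamma$ and the final time $s=\sqrt\gamma$. Equation (3.1) makes sense for every finite set of distinct *atoms* $\mu_k$ with positive masses $\pi_k$, whether or not they lie on a sphere.

**Definition 3.1 (Cells).** The *cell* $B_k$ is the set of seeds for which $u_s/s\to\mu_k$ as $s\to\infty$.

**Proposition 3.2 (Shares as Measures of Cells).** *The cells cover $\mathbb R^n$ up to a null set. If the means of a common-radius mixture are at least $\Delta$ apart, then for all $\gamma\ge1$ and all $I$,*

$$
\Big|S_I(\gamma)-\mathbb P\Big(Z/\sqrt\gamma\in\bigcup_{k\in I}B_k\Big)\Big|\le(2\gamma)^{D/2}e^{-\gamma\Delta^2/16}.
$$

*For a separated mixture the right side is at most $e^{-D/2}$.*

If the cell containing the origin is convex, its probability is nondecreasing in $\gamma$. This is the case for two components, whose cells are half-spaces. In general, however, cells need not be convex [Pierret et al., 2026].

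Let $W$ be a standard Brownian motion on $\mathbb R$. Define $b_\varepsilon$ and $c_\varepsilon$ by

$$
A(b):=\mathbb P\Big(\max_{t\le1}|W_t|<b\Big),\qquad A(b_\varepsilon)=1-2\varepsilon,\qquad c_\varepsilon=\frac1{\sqrt8\,b_\varepsilon}.
$$

**Theorem 3.3 (Upper Bound on Reversals).** *Fix $\Lambda_0>1$, and let $\gamma_0\ge1$ and $\Lambda\ge\Lambda_0$. In a separated common-radius mixture, every share has at most*

$$
(1+o(1))\,c_\varepsilon\sqrt D\,\log\Lambda
$$

*reversals on $[\gamma_0,\Lambda\gamma_0]$. The term $o(1)$ tends to zero as $D\to\infty$, at a rate depending only on $\varepsilon$ and $\Lambda_0$.*

**Interpretation:** The flow can infer $\gamma$ only from the norm of the seed, which determines $\log\gamma$ to within about $\sqrt{2/D}$. For swings between 1% and 99%, the bound is about $0.095\sqrt D$ reversals per doubling of $\gamma$.

### 3.1 Mixtures That Attain the Bound

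The proof of Theorem 3.3 allows a cell to be any measurable set. To attain the bound, a single cell must imitate a union of many thin concentric shells, with only about one component per dimension available to shape it.

Say that a real polynomial *uses $m$ squarings* if it can be computed from its argument by $m$ squarings and any number of affine combinations.

**Theorem 3.4 (Radial Realization).** *Let $d\ge2$, and let $\Pi$ be a polynomial that uses $m$ squarings and is positive near $-\infty$. Fix $\eta>0$ and finitely many values $\lambda\ge1$. For every sufficiently large $\gamma_0$ there is a separated common-radius mixture with $d+m+5$ components in $\mathbb R^{d+m+2}$ whose zero-noise share $S$ satisfies, at each of these values,*

$$
\Big|S(\lambda\gamma_0)-\mathbb P\big(\Pi(\log(\chi_d^2/\lambda))>0\big)\Big|\le\eta .
$$

**Approach Sketch:** Groups of atoms at widely separated scales act on a trajectory one after another. A group that fails to capture the trajectory still displaces it, and these displacements compose. One simplex of $d+1$ atoms writes the squared norm of $d$ coordinates of the seed into another coordinate. Two more atoms take its logarithm, each squaring costs one atom, and two final atoms read off a sign.

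**Interpretation:** By Proposition 3.2, every share is close to $\mathbb E\,g(\chi_D^2/\gamma)$ for some $g$ with values in $[0,1]$. Indicators of finite unions of intervals are weak-* dense among such functions, and a polynomial of degree $N$ uses at most $2N$ squarings. Under strong guidance, therefore, every average of this form is approximately the share of a zero-noise mode, at the cost of additional components and dimensions. For Chebyshev polynomials that cost is negligible.

**Corollary 3.5 (The Bound is Exact).** *Let $K\to\infty$, and let $\Lambda=\Lambda_K\ge\Lambda_0>1$ satisfy $\log\log\Lambda=o(K)$. For every $\gamma_0$ that is sufficiently large in terms of $K$, $\Lambda$ and $\varepsilon$, there is a separated common-radius mixture with $K$ components in $\mathbb R^{K-3}$ whose zero-noise share has at least*

$$
(1-o(1))\,c_\varepsilon\sqrt K\,\log\Lambda
$$

*reversals on $[\gamma_0,\Lambda\gamma_0]$.*

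**Corollary 3.6 (Exponentially Many Reversals).** *For every $K\ge8$ there is a separated common-radius mixture with $K$ components whose zero-noise share has at least $2^{K-7}$ reversals on $[1,\infty)$.*

### 3.2 Reversals at Moderate Guidance

The construction above relies on the seed being very small. At strengths used in practice, each coordinate of the seed has order one. A different construction shows that the order $\sqrt n$ persists there.

**Theorem 3.7 (Arbitrary Patterns on a Fixed Interval).** *Let $1\le\gamma_-<\gamma_+$ and $\beta>\gamma_+/(\gamma_+-1)$. There is $c>0$ such that, for all large $n$, one can find $N\ge c\sqrt n$ strengths $\gamma_1<\dots<\gamma_N$ in $[\gamma_-,\gamma_+]$ with the following property.*

*For every $\omega\in\{+,-\}^N$ there is a separated common-radius mixture in $\mathbb R^n$ with at most $n^\beta$ components, two of them labeled $+$ and $-$, such that $+$ is the zero-noise mode and*

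$$
S_{\{\omega_j\}}(\gamma_j)\ge1-\varepsilon\qquad(j=1,\dots,N).
$$

**Interpretation:** Together with Theorem 3.3, this shows that the largest number of reversals on any fixed interval is $\Theta(\sqrt n)$. For instance, between $\gamma=7$ and $\gamma=8$, a mixture with $n^{1.15}$ components can collapse alternately onto two modes $c\sqrt n$ times, while the mode of its zero-noise sample never changes.

## 4 Discussion and Conclusion

In the common-radius model, guidance gives the largest weight to the zero-noise sample, but this places no order on how the share of its mode changes with $\gamma$. What the model does impose is a resolution of about $\sqrt{2/D}$ in $\log\gamma$, and there are mixtures that use all of it. The steady growth observed by Pfrommer et al. [2026, Figure 8] therefore reflects some further property of image models. By Proposition 3.2, one sufficient property within the model is that the zero-noise cell be star-shaped about the origin. This can be tested by shrinking individual seeds and recording their modes.

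## A Extended Prior Work

**The guided distribution.** Guidance does not in general sample the tilted density that motivated it [Bradley and Nakkiran, 2024; Chidambaram et al., 2024]. Jiang and Ma [2026] express the discrepancy as a path integral. Jin et al. [2026] and Cai et al. [2026] describe the successive phases of a guided trajectory, and Peng and Ma [2026] study the reweighting of branches in a circular mixture. The closest work is Pfrommer et al. [2026], from which we take the model, the scaling identity behind (3.1), and the use of a conserved CDF in one dimension. We know of no earlier bound on the number of reversals.

**Geometry of cells.** Pierret et al. [2026] study the cells of Definition 3.1 and give a four-point example in which they are not convex. Our constructions show that one cell can imitate exponentially many concentric shells. The idea that a diffusion resolves coarse structure before fine structure is familiar; see Biroli et al. [2024].

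**Borrowed techniques.** Comparing with a square wave and counting sign changes is a classical argument from total positivity [Karlin, 1968; Pinkus, 1985]. Extracting a square from a Taylor expansion [Lin et al., 2017] and iterating a fold to obtain exponentially many oscillations [Telgarsky, 2016] are standard for neural networks. Lemma C.4 uses the fluid-limit method of Kurtz [1970].

## B Limitations and Extended Discussion

Our examples are worst-case constructions, with very unequal weights and means arranged on many scales. We do not claim that trained models behave in this way, and we treat only the deterministic sampler. The threshold on $\gamma_0$ in Theorem 3.4 comes from limiting arguments and is not explicit.

Two questions remain open. On a fixed interval, our bounds have the same order in $n$. In terms of $K$, they leave a gap between $K^{(1-1/\gamma_+)/2-o(1)}$ and $O(K^{1/2})$. On $[1,\infty)$, we have no upper bound that depends on $K$ alone.

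## C Deferred proofs

Translating all atoms by $a$ replaces $u_s$ with $u_s+sa$, and dilating them rescales $s$. Neither operation changes the cells. If the atoms lie in a subspace, the flow ignores the orthogonal coordinates and leaves them fixed. We use these facts freely. The *posterior weight* of an atom is its coefficient in the average (3.1).

### C.1 The upper bound

**Proof of Proposition 3.2.** Since the means have equal norms, the mean nearest to $x_0$ is the mean nearest to $u_s/s$ at $s=\sqrt\gamma$. Translate the atoms into a subspace of dimension $D$ and work in that subspace.

First let the seed be standard normal. The density $\sum_k\pi_k\mathcal N(u;s\mu_k,I)$ solves the continuity equation for (3.1). Hence $u_s$ has the law of $s\mu+Z$, where $\mu\sim\sum_k\pi_k\delta_{\mu_k}$ is independent of $Z$. The vector $\xi_s=u_s-s\,v(s,u_s)$ has the law of $\mathbb E[Z\mid s\mu+Z]$, so Jensen's inequality gives $\mathbb Ee^{|\xi_s|^2/4}\le2^{D/2}$.

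Since $\frac d{ds}(u_s/s)=-\xi_s/s^2$, the ratio $u_s/s$ converges almost surely. Its limit $\mu_\infty$ has the law of $\mu$, so the cells cover almost every seed. Moreover,

$$
u_s-s\mu_\infty=\int_s^\infty\xi_r\,\frac{s}{r^2}\,dr
$$

is an average of the $\xi_r$. Jensen's and Markov's inequalities give

$$
\mathbb P\big(|u_s/s-\mu_\infty|\ge\Delta/2\big)\le2^{D/2}e^{-s^2\Delta^2/16}.
$$

Outside this event the nearest mean is $\mu_\infty$. The density of $Z/\sqrt\gamma$ is at most $\gamma^{D/2}$ times that of $Z$, which proves the bound. The last claim follows from $\frac12\log(2\gamma)-\gamma\le-\frac12$. ∎

Define the square wave and the normalized logarithm

$$
q_b(x)=\operatorname{sign}\cos\frac{\pi x}{2b},\qquad G_D=\sqrt{D/2}\,\log(\chi_D^2/D).
$$

For $|x|<b$, the reflection principle gives $\mathbb Eq_b(x+W_1)=\mathbb P(\max_{t\le1}|x+W_t|<b)$. This is largest at $x=0$, because translating a symmetric convex set cannot increase its measure under a centered Gaussian [Anderson, 1955]. Also $q_b(x+2b)=-q_b(x)$. By Stirling's formula and Scheffé's lemma, $G_D\to\mathcal N(0,1)$ in total variation. Therefore, uniformly in $\tau\in\mathbb R$ and $j\in\mathbb Z$,

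$$
|\mathbb Eq_b(G_D-\tau)|\le A(b)+o(1),\qquad \mathbb Eq_b(G_D-2bj)=(-1)^jA(b)+o(1). \tag{C.1}
$$

**Proof of Theorem 3.3.** Put $\tau=\sqrt{D/2}\log\gamma$. It ranges over an interval $J$ of length $T=\sqrt{D/2}\log\Lambda$. Average the indicator of $\bigcup_{k\in I}B_k$ over spheres in $\mathbb R^D$. By Proposition 3.2, there is $g:\mathbb R\to[-1,1]$ such that

$$
|2S_I(\gamma)-1-\mathbb Eg(G_D-\tau)|\le2e^{-D/2}.
$$

Fix $b<b_\varepsilon$. Let $\tilde q$ equal $q_b$ within distance $C$ of $-J$, and extend it by constants $\pm1$ without new sign changes. It changes sign at most $M=(T+2C)/(2b)+1$ times. For $\tau\in J$, (C.1) gives

$$
|\mathbb E\tilde q(G_D-\tau)|\le A(b)+o(1)+2\,\mathbb P(|G_D|>C)<1-2\varepsilon-2e^{-D/2},
$$

once $C$ and then $D$ are large in terms of $b$ and $\varepsilon$.

If the share has $N$ reversals, then $\mathbb E(\tilde q-g)(G_D-\tau)$ therefore takes strictly alternating signs at $N+1$ points. Up to a positive factor, this function equals

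$$
\int_0^\infty(\tilde q-g)\big(\sqrt{D/2}\log(r/D)\big)\,r^{D/2-1}e^{-\gamma r/2}\,dr .
$$

Since $|g|\le1$, the integrand has the sign of $\tilde q$ almost everywhere that it is nonzero. A Laplace transform that is not identically zero has at most as many zeros as its integrand has sign changes. This is Descartes' rule: multiplying by $e^{\gamma r_0/2}$ and differentiating in $\gamma$ removes a sign change at $r_0$, and Rolle's theorem gives the induction step. Hence $N\le M$. Let $D\to\infty$ and then $b\uparrow b_\varepsilon$. ∎

### C.2 Building mixtures from stages

**Lemma C.1 (Nesting).** *Let $\pi$ be a finite atomic measure.*

1. *Each cell $B_k$ is open. The exit map $T_k(u_0)=\lim_{s\to\infty}(u_s-s\mu_k)$ exists and is continuous on $B_k$. A compact subset of $B_k$ remains in that cell under small displacements of the atoms.*
2. *Suppose that $\mu_k=0$. Let $C\subset B_k$ be compact, with $T_k(C)$ contained in the cell of an atom $\mu'$ of another finite atomic measure $\pi'$. Replace the atom $0$ by a copy of $\pi'$ of the same total mass, dilated by $\lambda$. For all small $\lambda>0$, the set $C$ lies in the cell of $\lambda\mu'$.*

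*Proof.* Let $\mu_k=0$ and let the other atoms have norm at least $4a$. Replace the atom $0$ by any measure of the same mass supported in $|\mu|\le a/2$, and call its velocity $v_{\rm near}$. On the cone $|u|\le sa$, we have $|u-s\mu|\le3sa/2$ for near atoms and $|u-s\mu|\ge3sa$ for the others. Thus

$$
v=v_{\rm near}+O(e^{-a^2s^2})\qquad\text{on the cone}. \tag{C.2}
$$

Since $|v_{\rm near}|\le a/2$, the cone is forward invariant after some time $s_0$. The constants are uniform under small displacements of the atoms.

For the original measure $v_{\rm near}=0$. So $B_k$ consists of the seeds whose trajectories lie in the open cone at some time after $s_0$, and these trajectories converge locally uniformly. Part 1 follows from continuous dependence over bounded times.

For part 2, take $\lambda_i\to0$ and seeds $z_i\to z\in C$, with trajectories $u^{(i)}$. At a large fixed time $s_1$, and for large $i$, the point $u^{(i)}_{s_1}$ lies in the open cone and is close to $T_k(z)$. By (C.2), the path $r\mapsto u^{(i)}_{r/\lambda_i}$ solves the equation of $\pi'$ for $r\ge\lambda_is_1$, up to an error whose integral is $O(\int_{s_1}^\infty e^{-a^2s^2}ds)$. Apply Grönwall's inequality, and let $i\to\infty$ and then $s_1\to\infty$. For each $r>0$, the path converges to the trajectory of $\pi'$ started at $T_k(z)$.

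Choose $r$ at which that trajectory is strictly inside the invariant cone of $\mu'$. From then on the error is $O(\lambda_i^{-1}e^{-a^2r^2/\lambda_i^2})$, which is integrable and too small to affect the invariance. Hence $z_i$ lies in the cell of $\lambda_i\mu'$ for large $i$. Compactness of $C$ finishes the proof. ∎

A *stage* is a finite atomic measure with one marked atom. It acts on the marked cell by the exit map. A *program* is a sequence of stages, followed by a measure with two unmarked atoms $+$ and $-$. Its *size* is its number of unmarked atoms. Let $\mathcal B_\pm$ be the open set of seeds whose successive images lie in the marked cells and finally in the cell of $\pm$.

**Lemma C.2 (From Programs to Mixtures).** *Suppose that a program of size $K$ in $\mathbb R^{n-1}$ has $0\in\mathcal B_+$. Fix $\eta>0$ and finitely many strengths $\gamma\ge1$. There is a separated common-radius mixture with $K$ components in $\mathbb R^n$ whose zero-noise mode is $+$ and which satisfies $S_{\{\pm\}}(\gamma)\ge\mathbb P(Z/\sqrt\gamma\in\mathcal B_\pm)-\eta$ at these strengths.*

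*Proof.* Choose compact sets $C_\pm\subset\mathcal B_\pm\times\mathbb R$, with $0\in C_+$, that lose at most $\eta/2$ of the probability at each strength. Apply Lemma C.1(2) repeatedly, starting from the last stage. This gives $K$ atoms $(\mu_k,0)$, two of whose cells contain $C_+$ and $C_-$.

The points $(\mu_k,\sqrt{R^2-|\mu_k|^2})$ have common radius $R$. After translation by $(0,-R)$ they converge to $(\mu_k,0)$ as $R\to\infty$. By Lemma C.1(1), their cells still contain $C_\pm$ for large $R$.

Finally, dilate the means by a large factor. The mixture becomes separated, and the error in Proposition 3.2 falls below $\eta/2$. Dilation also speeds up the flow, so for the zero seed the mean nearest to $u_s/s$ is $+$ for all $s\ge1$. ∎

**One-dimensional stages.** Suppose that the atoms lie on $\mathbb Re$, where $|e|=1$. Differentiation shows that $\sum_k\pi_k\Phi(e\cdot(u_s-s\mu_k))$ is constant in $s$. Choosing the masses and letting $s\to\infty$ gives three tools.

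- Any two complementary open half-spaces are the cells of two atoms.
- A *window* has two unmarked atoms. Its marked cell is any prescribed slab $a<e\cdot z<a'$, and it replaces $y=e\cdot z$ by $\Phi^{-1}\big(\frac{\Phi(y)-\Phi(a)}{\Phi(a')-\Phi(a)}\big)$.
- A *gate* of strength $\kappa>0$ has one unmarked atom. Its marked cell is $\Phi(e\cdot z)<e^{-\kappa}$, and it acts by

$$
z\mapsto z+g(e\cdot z)\,e,\qquad g(y)=\Phi^{-1}(e^\kappa\Phi(y))-y .
$$

The map $U=y+g(y)$ is the flow for time $\kappa$ of

$$
\psi(y)=\frac{\Phi(y)}{\phi(y)}=\int_0^\infty e^{sy-s^2/2}\,ds .
$$

All derivatives of $\psi$ are positive, and $\psi^{(k)}(y)\le C(1+y^2)e^{y^2/2}$ for $k\le2$. The variational equations are $\partial_\kappa U'=\psi'(U)U'$ and $\partial_\kappa U''=\psi''(U)U'^2+\psi'(U)U''$. They give

$$
\kappa\psi^{(k)}(y)\le g^{(k)}(y)\le C\kappa\psi^{(k)}(y+1),\qquad k=0,1,2. \tag{C.3}
$$

The lower bound holds throughout the marked cell. The upper bound holds when $\kappa\psi(y+1)\le1$ and $\kappa\psi'(y+1)\le1$. In that case $U\le y+1$, so $y$ also lies in the marked cell.

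### C.3 Strong guidance

**Lemma C.3 (A Simplex Measures the Norm).** *Fix $d\ge2$. For small $\sigma>0$ there are a stage in $\mathbb R^d\times\mathbb R$ with $d+1$ unmarked atoms and numbers $F,\theta>0$ such that the following hold as $\sigma\to0$. We have $\theta(1+F)\to0$. Uniformly for $(X,Y)$ in a bounded set, the seed $\sigma(X,Y)$ lies in the marked cell and exits with last coordinate*

$$
F+\theta\,(|X|^2+o(1)).
$$

*Proof.* Constants may depend on $d$ and on the bounded set. Let $a_0,\dots,a_d\in\mathbb R^d$ be the vertices of a regular simplex with mean $0$ and covariance $I$, so that $|a_j|^2=d$. Put the marked atom at the origin with mass $1$. Put an atom of mass $e^w/(d+1)$ at each $(a_j,1)$, with $w$ to be chosen. Let

$$
p(\ell)=\frac1{1+e^{-\ell}},\qquad H(\xi)=\log\frac1{d+1}\sum_je^{a_j\cdot\xi}.
$$

Near $0$ we have $H(\xi)=|\xi|^2/2+O(|\xi|^3)$ and $\nabla H(\xi)=\xi+O(|\xi|^2)$. For $u=(x,y)$, equation (3.1) reads

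$$
\dot x=p(\ell)\nabla H(sx),\qquad\dot y=p(\ell),\qquad\ell=w+sy-\tfrac{d+1}2s^2+H(sx).
$$

**The zero seed.** Denote its trajectory by bars. Then $\bar x=0$ and $0\le\bar y\le s$, so

$$
s\le-\dot{\bar\ell}\le(d+1)s. \tag{C.4}
$$

Let $M(s)=\exp\int_0^sr\,p(\bar\ell)\,dr$, and let $s_*$ be the time at which $\bar\ell=0$. Changing the variable of integration to $\bar\ell$ and using (C.4) gives

$$
\int_0^\infty s\,p'(\bar\ell)\,ds\le1,\qquad\frac{\log(1+e^w)}{d+1}\le\log M(\infty)\le\log(1+e^w),\qquad M(s_*)\ge\frac{M(\infty)}2 .
$$

By continuity, we can choose $w$ with $M(\infty)=\sigma^{-3/4}$. Put $s_1=\log(1/\sigma)$. Then $w\asymp s_1$ and $s_*\asymp\sqrt{s_1}$. Define

$$
Q(s)=\frac12\int_0^s\exp\Big(\int_r^st\,p'(\bar\ell(t))\,dt\Big)\,p'(\bar\ell(r))\,r^2M(r)^2\,dr .
$$

The bounds above give $Q(s)\le Cs_1\sigma^{-3/2}$ for $s\le s_1$. Integrating over $[s_*,s_1]$ only, and using (C.4), gives $Q(s_1)\ge c\sigma^{-3/2}$. Set $F=\bar y(s_1)\le s_1$ and $\theta=\sigma^2Q(s_1)$. Then $c\sqrt\sigma\le\theta\le Cs_1\sqrt\sigma$, so $\theta(1+F)\to0$.

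**Nearby seeds.** Consider times $s\le s_1$ up to which $|x|$ and $|y-\bar y|$ are at most $\sigma^{1/5}$. At these times $|sx|$ and $|\ell-\bar\ell|$ are $O(\sigma^{1/6})$. Since $\log p$ and $\log p'$ are Lipschitz,

$$
\dot x=s\,p(\bar\ell)\big(x+O(\sigma^{1/6}|x|)\big),\qquad
\frac d{ds}(y-\bar y)=\big(1+O(\sigma^{1/6})\big)\,p'(\bar\ell)\,\big(s(y-\bar y)+H(sx)\big).
$$

Because $\int s\,p(\bar\ell)\,ds=O(s_1)$, the first equation gives $|x(s)|=(1+o(1))M(s)\sigma|X|$. Variation of constants in the second then gives

$$
y(s)-\bar y(s)=O(\sigma)+(1+o(1))\,\sigma^2Q(s)|X|^2 .
$$

Both quantities are $o(\sigma^{1/5})$, so these estimates hold on all of $[0,s_1]$. Since $\sigma=o(\theta)$, we obtain $y(s_1)=F+\theta(|X|^2+o(1))$.

For $s\ge s_1$ we have $y\le s+1$, and hence $\ell\le-s^2/4$ as long as $|x|\le1$. The remaining displacement is therefore $O(e^{-s_1^2/4})=o(\theta)$. ∎

**Proof of Theorem 3.4.** Choose a compact set $\mathcal K\subset(0,\infty)$ on which $\Pi(\log r)\ne0$ and which contains each $\chi_d^2/\lambda$ with probability at least $1-\eta/3$. Choose $\delta>0$ so small that $\Pi(\log\delta)>0$ and that $\Pi(\log(r+\delta))$ has the sign of $\Pi(\log r)$ on $\mathcal K$. Put $\mathcal K_0=\mathcal K\cup\{0\}$.

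For large $L$, let $h(r)=\Phi^{-1}((r+\delta)/L)$ and define $a$ by $\Phi(-a)=1/L$. Since $\Phi(-a+x/a)/\Phi(-a)\to e^x$ locally uniformly, we have $a(h(r)+a)\to\log(r+\delta)$ uniformly on $\mathcal K_0$. Fix $L$ so that $\Pi(a(h(r)+a))$ has the sign of $\Pi(\log(r+\delta))$ there.

**Evaluating the polynomial.** Start from the states $(h(r),0,\dots,0)\in\mathbb R^{1+m}$, for $r\in\mathcal K_0$. We keep every value computed so far uniformly close to an affine function of the current state $z$.

To square $b\cdot z+b_0$, where $b$ involves only the coordinates used so far, take an unused coordinate vector $e'$. Apply a gate of strength $1/2$ in the direction

$$
e=\tau b+\sqrt{1-\tau^2|b|^2}\;e' .
$$

For small $\tau$, all of our states lie in its marked cell. The new coordinate is a nonzero multiple of $g(\tau b\cdot z)$. Hence both $g(\tau b\cdot z)$ and the old state $z$ are linear functions of the new state. By (C.3) we have $g''(0)>0$, and

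$$
\frac{2\,[\,g(\tau b\cdot z)-g(0)-g'(0)\,\tau b\cdot z\,]}{\tau^2g''(0)}\longrightarrow(b\cdot z)^2
$$

uniformly as $\tau\to0$. So an affine function of the new state approximates $(b\cdot z+b_0)^2$ as closely as we wish.

After $m$ gates, some affine function of the state has the strict sign of $\Pi(\log(r+\delta))$ on $\mathcal K_0$. We may take it nonconstant, and we end with the two atoms whose cells are its half-spaces. This part of the program does not depend on $\gamma_0$. It assigns the correct sign to an open neighborhood of each point $(h(r),0,\dots,0)$.

**Supplying the input.** Put $\sigma=\gamma_0^{-1/2}$. At strength $\lambda\gamma_0$ the seed in $\mathbb R^d\times\mathbb R\times\mathbb R^m$ is $\sigma(X,Y,Y')$, where $(X,Y,Y')\sim\mathcal N(0,I/\lambda)$. Begin the program with the stage of Lemma C.3, followed by the window $F-\theta\delta<y<F+\theta(L-\delta)$.

Since $\theta(1+F)\to0$, the density $\phi$ varies by a factor $1+o(1)$ across this window. If $|X|^2\in\mathcal K_0$, the last $m+1$ coordinates after these two stages therefore converge to $(h(|X|^2),0,\dots,0)$ as $\sigma\to0$. For large $\gamma_0$ it follows that $0\in\mathcal B_+$, and that the seed lies in $\mathcal B_\pm$ with probability at least $\mathbb P(\pm\Pi(\log(\chi_d^2/\lambda))>0)-2\eta/3$.

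The size of the program is $(d+1)+2+m+2$. Apply Lemma C.2 with error $\eta/3$. The lower bound on the share of $-$ gives the upper bound on the share of $+$. ∎

Let $C_m$ be the $m$-fold iterate of $x\mapsto2x^2-1$. It uses $m$ squarings, is positive outside $[-1,1]$, and equals $\cos(2^m\arccos x)$ on $[-1,1]$.

**Proof of Corollary 3.5.** Fix $b>b_\varepsilon$ and put

$$
m=\lceil2\log_2(\sqrt K\log\Lambda)\rceil=o(K),\qquad d=K-m-5,\qquad T=\sqrt{d/2}\,\log\Lambda .
$$

Then $T\to\infty$ and $4^m\ge T^4$. For $|x|\le2T$,

$$
C_m\Big(2^{-m}\frac{\pi x}{2b}\Big)=\cos\Big(2^m\arcsin\Big(2^{-m}\frac{\pi x}{2b}\Big)\Big)=\cos\Big(\frac{\pi x}{2b}+O(1/T)\Big).
$$

Let $\Pi(y)$ be the left side at $x=\sqrt{d/2}\,(y-\log d)$. For $0\le j\le T/(2b)$, define $\lambda_j\in[1,\Lambda]$ by $\sqrt{d/2}\log\lambda_j=2bj$. At $y=\log(\chi_d^2/\lambda_j)$ we have $x=G_d-2bj$. So the sign of $\Pi(y)$ equals $q_b(G_d-2bj)$ with probability $1-o(1)$, uniformly in $j$.

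By (C.1) and Theorem 3.4 with $\eta=1/K$, we get $2S(\lambda_j\gamma_0)-1=(-1)^jA(b)+o(1)$. Since $A(b)>1-2\varepsilon$, there are at least $\lfloor T/(2b)\rfloor$ reversals for large $K$. Let $b\downarrow b_\varepsilon$. ∎

**Proof of Corollary 3.6.** Take $d=2$, $m=K-7$ and $\Pi(y)=C_m(1+ay)$. For $0\le j\le2^m$, define $\lambda_j\ge1$ by $1-a\log\lambda_j=\cos(j\pi/2^m)$. As $a\downarrow0$, we have $\Pi(\log(\chi_2^2/\lambda_j))\to(-1)^j$ in probability. Fix a small $a$ and apply Theorem 3.4 with $\eta=\varepsilon/2$. ∎

### C.4 Moderate guidance

**High-level strategy:** Many weak gates first convert the variance of the seed into a displacement of order $\sqrt n$, with an error of order one. A single further stage then attaches a prescribed sign to each of $c\sqrt n$ possible displacements.

**Lemma C.4 (Random Gates Measure the Variance).** *Let $\beta>1$ and $0<\rho_0<1-1/\beta$. There is $c\in(0,1)$ such that for each $\eta>0$ there is $r\ge1$ with the following property. For all large $m$, there are a random sequence of $o(m^\beta)$ gates in $\mathbb R^m\times\mathbb R$ and a deterministic function $f:[0,\rho_0]\to[c,1]$ with $f'\ge c$. For each $\rho\in[0,\rho_0]$, with probability at least $1-\eta$, an independent seed with law $\mathcal N(0,\rho I)$ passes through every marked cell and ends with last coordinate within $r$ of $\sqrt m f(\rho)$.*

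*Proof.* Choose $\rho_0<\rho_1<\rho_2<1-1/\beta$. Use $J=\lceil m^{1/(1-\rho_2)}\rceil$ gates of strength $\kappa=\tau m/J\le J^{-\rho_2}$, where $\tau\le1$ is a small constant. Their directions are $(\sqrt{1-1/m}\;\theta_i,\,1/\sqrt m)$, with $\theta_i$ independent and uniform on the unit sphere of $\mathbb R^m$.

**A two-dimensional chain.** For a state $(x,y)$, put $a=|x|^2/m$ and $b=y/\sqrt m$. By rotation invariance, the argument of the next gate is $b+\sqrt a\,\Theta$. Here $\Theta$ is independent of the past and is distributed as $\sqrt{m-1}$ times a coordinate of $\theta_i$. The gate adds $\frac\kappa mG(\sqrt a\,\Theta,b)$ to $(a,b)$, where

$$
G(\xi,b)=\kappa^{-1}\big(2\xi g+(1-1/m)g^2,\;g\big),\qquad g=g(b+\xi).
$$

The variable $\Theta$ is symmetric, and its even moments are at most those of a standard normal. Put $t=\sqrt{2\log J}+1$. The probability that some step has $|\Theta|>t$ is at most $2Je^{-t^2/2}=o(1)$. We may therefore study the chain that skips such steps.

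Let $\mathcal Q=[0,\rho_1]\times[-1,1]$. If $(a,b)\in\mathcal Q$ and $|\Theta|\le t$, then for $k\le2$,

$$
\kappa\,\psi^{(k)}(b+\sqrt a\,\Theta+1)\le J^{\rho_1-\rho_2+o(1)} .
$$

So the state lies in the marked cell and (C.3) applies. It follows that $\kappa|G|\le1$, and that $G$ and its derivatives of order at most two are bounded by $Ce^{\rho_2\Theta^2/2}$. The expectation of this bound is at most $C(1-\rho_2)^{-1/2}$.

**The mean drift.** Let $V(a,b)=\mathbb E[G(\sqrt a\,\Theta,b);|\Theta|\le t]$. By the symmetry of $\Theta$,

$$
\partial_aV=\frac12\,\mathbb E\Big[\Theta^2\int_0^1\partial_\xi^2G(\lambda\sqrt a\,\Theta,b)\,d\lambda\,;\;|\Theta|\le t\Big].
$$

Thus $V$ is bounded in $C^1(\mathcal Q)$, uniformly in $m$ and $\tau$. We have $V_1\ge0$ because $g$ is increasing. The lower bound in (C.3), applied on the event $1/2\le|\Theta|\le2$, gives $V_2\ge c_0$ and $\partial_aV_2\ge c_0$, where $c_0>0$ is independent of $m$ and $\tau$.

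Iterate the map $\mathrm{id}+\frac\kappa mV$ a total of $J$ times from $(\rho,0)$, and let $f(\rho)$ be the final second coordinate. The step sizes sum to $\tau$. For small $\tau$, the iterates stay a fixed distance from the sides $a=\rho_1$ and $b=\pm1$ of $\mathcal Q$, and their Jacobians with respect to the starting point are $I+O(\tau)$. Hence $c_0\tau\le f\le1$ and $f'\ge\tau(c_0-O(\tau))$. Fix $\tau$ so that $f'\ge c:=c_0\tau/2$.

**Fluctuations.** The chain starts within $O(m^{-1/2})$ of $(\rho,0)$ in $L^2$. Stop it when it leaves $\mathcal Q$, and note that $a\ge0$ always. Its martingale part has total variance at most

$$
J(\kappa/m)^2\sup_{\mathcal Q}\mathbb E\big[|G|^2;|\Theta|\le t\big]\le CJ\kappa/m^2\le C/m .
$$

By Doob's and Grönwall's inequalities, for large $r$ the chain stays within $r/\sqrt m$ of the deterministic iterates with probability at least $1-\eta/2$. For large $m$, it does not leave $\mathcal Q$ on that event. ∎

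**Lemma C.5 (A Relay Attaches Signs).** *For $\Xi,r\ge1$ there is $L\ge2$ such that the following holds for all large $P$. Let $x_1,\dots,x_N\in[1,\Xi]$ satisfy $P|x_i-x_j|\ge L$ for $i\ne j$, and let $\omega_j\in\{\pm1\}$. There is a stage in $\mathbb R^3$ with $N+1$ unmarked atoms such that every seed within distance $r$ of $(Px_j,0,0)$ lies in the marked cell and exits with third coordinate of sign $\omega_j$.*

*Proof.* We choose $\delta$ small in terms of $\Xi$, then $L$, then $P$. Implied constants depend only on $\Xi$. Rotate the first two coordinates and divide $P$ by $\sqrt{1+\delta^2}$, so that the centers become $z_j=Px_j(1,\delta,0)$ and $P|x_i-x_j|\ge L/2$.

Let $s(x)$ be the root near $1/x$ of

$$
\Psi_x(s)=sx-1+\delta(x^2-s^2)/2 .
$$

As $\delta\to0$, we have $s(x)\to1/x$ in $C^1[1,\Xi]$. Put $s_j=s(x_j)$ and $\nu_j=\delta Px_j/s_j$. For small $\delta$ the derivative of $x/s(x)$ is at least $1$, so the $\nu_j$ are at least $\delta L/2$ apart. The stage has three groups of atoms.

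| Atom | Position | Mass |
|---|---|---|
| $O$ | $0$ | $1$ |
| $A_i$ | $(\delta P,\ \nu_i,\ 10r\omega_i)$ | $e^{-\delta P^2}$ |
| $E$ (marked) | $(2\delta P,\ 0,\ 0)$ | $e^{-(1+4\Xi)\delta P^2}$ |

We show that a seed within distance $r$ of $z_j$ is carried first by $O$, then by $A_j$, and finally by $E$.

**Order of the groups.** Write $\ell_k=\log\pi_k+s\mu_k\cdot u_s-s^2|\mu_k|^2/2$ and $\ell_A=\log\sum_ie^{\ell_{A_i}}$. Note that $\ell_O=0$ and $N=O(P)$. Every atom has norm $O(\delta P)$, so $u_s=(Px_j,0,0)+O(\delta P)$ for $s\le6\Xi$. On this interval,

$$
\ell_A=\delta P^2\big(sx_j-1+O(\delta)\big),\qquad\ell_E-\ell_A=\delta P^2\big(sx_j-4\Xi+O(\delta)\big).
$$

Since $\dot\ell_k=\mu_k\cdot u+s\mu_k\cdot\dot u-s|\mu_k|^2$, both functions increase at rate at least $\delta P^2/2$. They vanish at times $s'\in[1/(2\Xi),3/2]$ and $s''\in[3,5\Xi]$ respectively.

The leading group is thus $O$ on $[0,s']$, $A$ on $[s',s'']$, and $E$ on $[s'',6\Xi]$. On each interval the posterior weight of the other groups has integral $O(1/(\delta P^2))$. The difference between $v$ and the velocity of the leading group therefore has integral $O(1/P)$ in norm.

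**The first handover.** For $s\le s'$ we have $|u_s-z_j|\le2r$. Write $\tilde u$ for the last two coordinates of $u_s$, and put $\xi_i=\tilde u-s(\nu_i,10r\omega_i)$. Completing the square gives, for $s\le s'$,

$$
\ell_{A_i}=\delta P^2\Psi_{x_j}(s)+O(\delta Pr)-|\xi_i|^2/2 . \tag{C.5}
$$

We have $\Psi_{x_j}(s_j)=0$ and $\Psi'_{x_j}\ge1/2$. Dropping the last term of (C.5) at $s=s'$ gives $s'\ge s_j-Cr/P$.

Suppose that $s'>s_j+Cr/P$. At time $s_j+Cr/P$, the vector $\xi_j$ is bounded independently of $P$, because $s_j\nu_j=\delta Px_j$. For $C$ and then $P$ large, (C.5) gives $\ell_{A_j}>0$ at that time, a contradiction. Hence $|s'-s_j|=O(r/P)$, and so $|\xi_j(s')|\le C_1r$, with $C_1$ depending only on $\Xi$.

**Transport by $A_j$.** On $[s',s'']$, as long as $|\xi_j|\le C_1r+1$,

$$
\ell_{A_i}-\ell_{A_j}=\tfrac12\big(|\xi_j|^2-|\xi_i|^2\big)\le-\frac{(\nu_i-\nu_j)^2}{16\,\Xi^2},
$$

provided that $L$ is large. The velocity of group $A$ then differs from $A_j$ by at most

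$$
\sum_{i\ne j}\big(|\nu_i-\nu_j|+20r\big)e^{-(\nu_i-\nu_j)^2/(16\Xi^2)}\le\frac1{10\,\Xi},
$$

again for large $L$. So $\xi_j$ moves by at most $1/2+O(1/P)<1$, and the assumed bound holds throughout $[s',s'']$. At time $s''$, the third coordinate multiplied by $\omega_j$ is at least

$$
-2r+10r(s''-s')-1\ge12r .
$$

**Capture by $E$.** The third coordinate changes by $O(1/P)$ on $[s'',6\Xi]$. At time $6\Xi$, every other atom $k$ satisfies $\ell_k-\ell_E\le-\delta P^2$ and $(\mu_k-E)\cdot(u_s-sE)\le-\frac34\delta P^2$. Also

$$
\ell_k-\ell_E=\log(\pi_k/\pi_E)+s(\mu_k-E)\cdot(u_s-sE)-s^2|\mu_k-E|^2/2 .
$$

As long as $u_s-sE$ stays within distance $1$ of its value at time $6\Xi$, it follows that $\ell_k-\ell_E\le-\frac12\delta P^2(1+s-6\Xi)$. The total later displacement of $u_s-sE$ is therefore exponentially small in $P^2$. So the seed lies in the cell of $E$, and the third coordinate keeps its sign. ∎

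**Proof of Theorem 3.7.** Choose $\rho_0$ with $1/\gamma_+<\rho_0<\min(1/\gamma_-,\,1-1/\beta)$. Apply Lemma C.4 with $m=n-4$ and $\eta=\varepsilon/40$, and append two coordinates on which the gates do not act. Say that a seed of variance $\rho$ *succeeds* if it passes all the gates and its last three coordinates end within $r$ of $(\sqrt m f(\rho),0,0)$. After enlarging $r$, the failure probability is at most $\varepsilon/20$ for each $\rho\in[0,\rho_0]$.

With $c$ from Lemma C.4, put $\Xi=1/c$ and $P=c\sqrt m$, and take $L$ from Lemma C.5. Place a grid of spacing $L/(c\sqrt m)$ in $[1/\gamma_+,\rho_0]$. Call a grid point *bad* if its failure probability, conditional on the gates, exceeds $\varepsilon/2$. By Markov's inequality each point is bad with probability at most $1/10$. So more than half are bad with probability at most $1/5$. The zero seed fails with probability at most $\varepsilon/20$.

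We can therefore fix the gates so that the zero seed succeeds and at least half of the grid points are not bad. Let $\gamma_1<\dots<\gamma_N$ be the reciprocals of these points. Then $N\asymp\sqrt n$.

The numbers $f(0)/c$ and $f(1/\gamma_j)/c$ lie in $[1,\Xi]$ and are at least $L/P$ apart. Apply Lemma C.5 to them, with sign $+$ for the first and signs $\omega_j$ for the others. End with two atoms that read the sign of the third coordinate. This program in $\mathbb R^{n-1}$ has size $o(n^\beta)+O(\sqrt n)$. It satisfies $0\in\mathcal B_+$ and

$$
\mathbb P\big(Z/\sqrt{\gamma_j}\in\mathcal B_{\omega_j}\big)\ge1-\varepsilon/2\qquad(j=1,\dots,N).
$$

Lemma C.2 with $\eta=\varepsilon/2$ gives the required mixture. ∎
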